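# Stackelberg Routing over Time on Parallel Horizontal Queueing Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A coordinator controls part of the traffic on a network of parallel links, and the other drivers take the fastest link. Krichene, Reilly, Amin and Bayen showed that in steady state, for latencies caused by horizontal queues, the Non-Compliant First (NCF) strategy is optimal. We treat time-varying demand. We use a first-in first-out link model whose steady states are their latency functions, so a congested link may discharge below capacity. Queues on different links do not block one another.

If the coordinator knows the demand and may delay compliant departures, an explicit dynamic NCF strategy maximizes the number of arrivals by every time simultaneously. For piecewise constant demand and no capacity drop, it can be computed in polynomial time. For latencies derived from a fundamental diagram, a feedback rule that uses no forecast has at most three times the optimal cost.

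If the coordinator may only choose routes, the problem becomes hard. Suppose that demand is piecewise constant and a fixed fraction $\beta\in(0,1)$ of it is compliant. Without capacity drop, we compute in polynomial time a strategy within a factor $1/\beta$ of the social optimum, and we prove that approximating the optimal cost within any smaller constant is NP-hard. With a capacity drop on a single link, every constant factor is NP-hard.

## 1 Introduction

Stackelberg routing asks how much congestion can be removed by guiding only some of the drivers. For non-decreasing latency functions, finding the optimal strategy is NP-hard even on parallel links [2]. Krichene, Reilly, Amin and Bayen [1] argued that road traffic calls for different latencies, constant in free flow and decreasing in the flow under congestion. For these they found a simple optimal strategy on parallel links. One computes the best Nash equilibrium of the non-compliant flow alone, and then places the compliant flow in the capacity left over.

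### 1.1 From steady states to trajectories

The analysis in [1] compares steady states under constant demand, and it assumes that the best equilibrium is the one that occurs. Real queues are created by peaks in demand and outlast them. A decision made now changes the queues that later drivers see. It therefore changes their routes and, if congestion lowers discharge rates, the throughput of the network. The coordinator faces an optimal control problem with an equilibrium constraint at every instant.

Time also gives the coordinator an instrument that has no role in steady state. It can *hold* a compliant driver at the origin, with the wait counted in the cost. We show that this instrument decides whether the tractability found in [1] survives.

### 1.2 Main results

All results concern parallel networks in the model of Section 3.

- **With holding, a dynamic NCF strategy is optimal** (Theorem 1). This is true for arbitrary bounded demands, known in advance, and arbitrary capacity drops. The strategy maximizes cumulative arrivals at all times, and it gives every non-compliant driver the least latency that any strategy can give.
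- **The static solution is its limit** (Corollary 1). Under constant demand for which static NCF is feasible, no holding is needed. Starting from an empty network, the optimal trajectory reaches the static NCF assignment in finite time.
- **Forecasts are worth at most a factor 3** (Theorem 2). A feedback rule with holding achieves this when free-flow latencies are positive and congestion does not reduce the number of vehicles on a link.
- **Without holding, the approximation threshold is exactly $1/\beta$** (Theorems 3 and 4), unless P = NP. This is for piecewise constant demand, a constant compliant fraction $\beta$, and no capacity drop. One link with a capacity drop makes every constant factor NP-hard.

## 2 Related Work

Stackelberg routing was introduced in [3]. For static parallel links with non-decreasing latencies, Roughgarden [2] proved NP-hardness and the guarantee $1/\beta$, and Kumar and Marathe [4] gave an approximation scheme for polynomial latencies. Theorem 3 is a dynamic counterpart of Roughgarden's guarantee. Theorem 4 shows that, over time, there is no approximation scheme unless P = NP.

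The model of [1] was extended to mixed autonomy, still in steady state, in [5]. Two earlier papers are closest to our question. Samaranayake et al. [6] optimize the routes of compliant vehicles over time by an adjoint method, with the splits of the other vehicles held fixed. Lazar et al. [7] let the other drivers react, and use reinforcement learning. Both treat more detailed road models than ours, and neither proves global optimality of a dynamic strategy.

Nash flows over time are studied in [8, 9], and with spillback in [10]. In the Stackelberg game of Bhaskar, Fleischer and Anshelevich [11], the inflow is constant and the leader reduces capacities instead of routing flow.

We borrow three ideas.

- Flows that maximize arrivals at all times go back to Gale [12]; see [13] for fully controlled traffic on parallel routes. Once the unused capacity is fixed, our construction is such a flow. The new point is that no strategy gains by displacing the selfish drivers.
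- Lemma 2 uses a comparison argument of a type familiar from monotone flow networks [14].
- Theorem 2 adapts the speed-scaling rule and potential argument of Bansal, Chan and Pruhs [15] to capacity that varies with the selfish flow.

## 3 The Model

### 3.1 Horizontal queueing links

There are $N$ parallel links, with free-flow latencies $0\le a_1\le\dots\le a_N$. Link $n$ has a *discharge function* $h_n:[a_n,\infty)\to(0,\infty)$, which gives its flow when it is congested with a given latency. We assume that $h_n$ is non-increasing and Lipschitz, and that $\int_{a_n}^\infty h_n=\infty$. The capacity of the link is $c_n=h_n(a_n)$. The link has a *capacity drop* if $h_n$ is not constant.

In the notation of [1], $c_n=x_n^{\max}$ and $h_n$ is the inverse of the congested latency $l_n(\cdot,1)$. The latency derived there from a triangular flux corresponds to
$$h_n(\ell)=\Big(\frac1{c_n}+\frac{\ell-a_n}{b_n}\Big)^{-1},$$
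which satisfies our assumptions.

### 3.2 Link dynamics

Let $x_n(t)$ be the inflow to link $n$. An agent entering at time $t$ has latency $\ell_n(t)$ and arrives at time $T_n(t)=t+\ell_n(t)$. Agents leave in order, at rate $x_n/\dot T_n$. We require this rate to be $h_n(\ell_n)$ in congestion and at most $c_n$ in free flow. Thus $\ell_n$ is locally absolutely continuous, and almost everywhere
$$h_n(\ell_n)(1+\dot\ell_n)=x_n+\kappa_n,\qquad \ell_n\ge a_n,\qquad \kappa_n\ge0,\qquad \kappa_n\,(\ell_n-a_n)=0. \tag{1}$$
We call $\kappa_n$ the *spare capacity*. It equals $c_n-x_n$ almost everywhere on $\{\ell_n=a_n\}$. Note that $T_n$ is non-decreasing. Unless stated otherwise the network starts empty, with $\ell_n(0)=a_n$.

The stationary solutions of (1) are exactly the free-flow and congested states of [1]. Equation (1) is a whole-link model of the type proposed in [16], with the flow–latency relation imposed at the exit. For constant $h_n$ it is Vickrey's queue [17]. That queue also gives the exact outflow of the kinematic wave model with triangular flux on a road with one fixed bottleneck [18], provided the queue does not obstruct other roads. For decreasing $h_n$ we do not claim that (1) solves the kinematic wave equation.

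It is convenient to set
$$z_n=\int_{a_n}^{\ell_n}h_n,\qquad u_n=h_n(\ell_n)-\kappa_n,\qquad\text{so that}\qquad \dot z_n=x_n-u_n. \tag{2}$$

### 3.3 Stackelberg strategies

Non-compliant and compliant agents appear at the origin at bounded measurable rates $f(t)\geq 0$ and $g(t)\geq 0$. Put $r=f+g$, and write $G$ and $R$ for the integrals of $g$ and $r$ from time $0$. The *compliant fraction is $\beta$* if $g=\beta r$ at all times. Piecewise constant functions have finitely many pieces.

**Definition 1.** A *Stackelberg strategy* is a locally integrable vector $s(t)\ge0$ of compliant inflows such that $\int_0^t\sum_n s_n\le G(t)$ for all $t$. It is *route-only* if $\sum_n s_n=g$.

**Definition 2.** An *equilibrium induced by $s$* consists of non-compliant inflows $f_n\ge0$ with $\sum_nf_n=f$, and a solution of (1) with $x_n=s_n+f_n$, such that almost everywhere
$$f_n>0\ \Longrightarrow\ \ell_n=\mu:=\min_m\ell_m .$$

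The number of arrivals by time $\theta$ is
$$A_s(\theta)=\int_0^\infty f(t)\,\mathbf 1\{t+\mu(t)\le\theta\}\,dt+\sum_n\int_0^\infty s_n(t)\,\mathbf 1\{T_n(t)\le\theta\}\,dt .$$
For demand of bounded support, the *cost* is the total time spent, holding included:
$$C(s)=\int_0^\infty\big(R(\theta)-A_s(\theta)\big)\,d\theta .$$
A strategy that maximizes $A_s$ pointwise minimizes this cost, the cost over any finite horizon, and the time of the last arrival.

For a route-only strategy and demand of bounded support,
$$C(s)=\sum_n\int x_n\ell_n\,dt=\sum_n\int u_n\ell_n\,dt . \tag{3}$$
The second equality holds because $\ell_n$ is a function of $z_n$, and $z_n$ starts and ends at $0$.

## 4 Nash Equilibria

In this section we show that every strategy induces unique latencies, and that compliant flow never lowers them. We then describe the equilibrium of the non-compliant flow alone.

### 4.1 Existence and comparison

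**Lemma 1.** *Every strategy induces an equilibrium.*

*Proof.* Regard $\ell_n$ as a continuous function of $z_n$, equal to $a_n$ for $z_n\le0$. Let $U_n(z_n)$ be $\{h_n(\ell_n)\}$, $[0,c_n]$ or $\{0\}$ according as $z_n$ is positive, zero or negative. With $e_n$ the unit vectors, consider
$$\dot z\in s(t)+f(t)\operatorname{conv}\{e_n:\ell_n=\min_m\ell_m\}-\prod_nU_n(z_n),\qquad z(0)=0 .$$
The right side has nonempty compact convex values. It is upper semicontinuous in $z$, measurable in $t$, and bounded by a locally integrable function of $t$. Such an inclusion has a locally absolutely continuous solution on $[0,\infty)$ [19, §7]. Since $\dot z_n\ge0$ when $z_n<0$, the solution is nonnegative. A measurable selection of the last two terms gives $f_n$ and $u_n$. ∎

**Lemma 2.** *Consider two equilibria on a time interval starting at $t_0$, with the same demand $f$, compliant inflows $s\le\tilde s$, and initial latencies $\ell(t_0)\le\tilde\ell(t_0)$. Then $\ell\le\tilde\ell$ throughout the interval.*

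*Proof.* At a given time let $S=\{n:\ell_n>\tilde\ell_n\}$. We claim that
$$\sum_{n\in S}f_n\le\sum_{n\in S}\tilde f_n. \tag{4}$$
If the left side is positive, some $n\in S$ minimizes $\ell$. Every $m\notin S$ then satisfies $\tilde\ell_m\ge\ell_m\ge\ell_n>\tilde\ell_n$, so $\tilde f_m=0$. The right side therefore equals $f$, which proves (4).

Let $W=\sum_n(z_n-\tilde z_n)^+$. For $n\in S$ we have $\ell_n>a_n$, so $\kappa_n=0$. By (2) and (4), almost everywhere on any bounded time interval,
$$\dot W\le\sum_{n\in S}\big(h_n(\tilde\ell_n)-h_n(\ell_n)\big)\le\Lambda W$$
for some constant $\Lambda$. Since $W(t_0)=0$, Gronwall's inequality gives $W=0$. ∎

Taking $s=\tilde s$ shows that the latencies, and hence $A_s$, are determined by $s$. No choice between good and bad equilibria is needed.

### 4.2 The non-compliant flow alone

Define
$$h(\lambda)=\sum_{n:\,a_n\le\lambda}h_n(\lambda),\qquad h^-(\lambda)=\sum_{n:\,a_n<\lambda}h_n(\lambda).$$

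**Lemma 3.** *Let $s=0$, let $f$ be piecewise constant, and let the initial latencies be $\max(a_n,\lambda_0)$ with $\lambda_0\ge a_1$. Then $\ell_n=\max(a_n,\lambda)$, where the level $\lambda$ stays at a value $a_k$ as long as $h^-(a_k)\le f\le h(a_k)$, and otherwise moves according to*
$$\dot\lambda=f/h(\lambda)-1 .$$
*The level is monotone while $f$ is constant. The equilibrium can be chosen so that $\kappa$ changes only when $f$ changes or $\lambda$ reaches or leaves some $a_k$.*

*Proof.* Away from the values $a_k$, and while $f$ is constant, the equation is autonomous and locally Lipschitz. Its solutions do not blow up, because $\int h_n=\infty$. From $a_k$ the level moves up if $f>h(a_k)$ and down if $f<h^-(a_k)$. It can reach $a_k$ from below only if $f\ge h^-(a_k)$, and from above only if $f\le h(a_k)$. So $\lambda$ is well defined and does not turn back while $f$ is constant.

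Give inflow $h_n(\lambda)(1+\dot\lambda)$ to each link with $a_n<\lambda$. Share the remainder among the links with $a_n=\lambda$ in proportion to their capacities. This satisfies Definition 2, and the latencies are unique by Lemma 2. ∎

## 5 Computing the optimal Stackelberg strategy

In this section holding is allowed. Fix an equilibrium induced by $s=0$, and mark its quantities with a bar: $\bar f_n,\bar\ell_n,\bar T_n,\bar\kappa_n,\bar A$.

### 5.1 A candidate strategy: dynamic Non-Compliant First

The candidate uses only the spare capacity $\bar\kappa$. For $t\ge 0$ let
$$k_t(\theta)=\sum_{n:\ \theta-a_n>t}\bar\kappa_n(\theta-a_n),\qquad K(t,\theta)=\int_0^\theta k_t(\vartheta)\,d\vartheta .$$
So $K(t,\theta)$ is the number of agents that the spare capacity can admit after time $t$ and deliver by time $\theta$. At most $G(t)$ compliant agents can enter before $t$. This suggests the target
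$$D(\theta)=\min_{t\ge0}\big\{G(t)+K(t,\theta)\big\}. \tag{5}$$
The minimum is attained in $[0,\theta]$. The function $D$ is Lipschitz and non-decreasing, and $D(0)=0$.

**Definition 3.** The *dynamic NCF strategy* $s^*$ supplies the arrival rate $\dot D(\theta)$ from the spare capacity, fastest links first. For $\theta>a_n$,
$$s_n^*(\theta-a_n)=\min\Big\{\bar\kappa_n(\theta-a_n),\ \Big(\dot D(\theta)-\sum_{m<n}\bar\kappa_m(\theta-a_m)\Big)^+\Big\}. \tag{6}$$

**Lemma 4.** *$s^*$ is a Stackelberg strategy. It induces the latencies $\bar\ell$, and $A_{s^*}=\bar A+D$.*

*Proof.* Fix $t$ and define the Lipschitz functions
$$D_-(\theta)=\min_{\tau\le t}\{G(\tau)+K(\tau,\theta)\}-K(t,\theta),$$
$$D_+(\theta)=\min_{\tau\ge t}\{G(\tau)+K(\tau,\theta)\}-K(t,\theta).$$
Since $k_\tau(\theta)$ is non-increasing in $\tau$, the function $D_-$ is non-decreasing and $D_+$ is non-increasing. Also $0\le D_-\le G(t)$. As $D-K(t,\cdot)=\min(D_-,D_+)$, we have $(\dot D-k_t)^+\le\dot D_-$ almost everywhere. Hence
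$$\int_0^\infty(\dot D-k_t)^+\,d\theta\le G(t). \tag{7}$$

For $t=0$ this gives $\dot D\le k_0$. So the rates (6) sum to $\dot D(\theta)$. The links with $\theta-a_n>t$ form an initial segment of the indices, so the rates on the remaining links sum to $(\dot D-k_t)^+$. The left side of (7) is therefore the compliant volume that enters by time $t$, and $s^*$ is a strategy.

Since $s^*\le\bar\kappa$, the flows $\bar f_n$ and latencies $\bar\ell_n$ still satisfy Definition 2, now with spare capacity $\bar\kappa-s^*$. Compliant agents enter link $n$ only when $\bar\ell_n=a_n$. They therefore arrive at total rate $\dot D$. ∎

### 5.2 The dynamic Non-Compliant First strategy is optimal

**Theorem 1.** *For all bounded measurable demands $f,g$, every Stackelberg strategy $s$, and every time $\theta$,*
$$A_s(\theta)\ \le\ A_{s^*}(\theta)=\bar A(\theta)+\min_{t\ge0}\{G(t)+K(t,\theta)\}.$$
*Moreover, every latency under $s$ is at least its value under $s^*$, at every time.*

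*Proof.* Lemma 2 gives $\ell\ge\bar\ell$, which is the second claim. For the first, fix $t$ and $\theta$. We count separately the agents who enter before $t$ and those who enter after $t$.

At most $G(t)$ compliant agents enter before $t$. Non-compliant agents have latency $\mu\ge\bar\mu$. So the number of agents who enter before $t$ and arrive by $\theta$ is at most
$$G(t)+\sum_n\int_0^t\bar f_n\,\mathbf 1\{\bar T_n\le\theta\}\,d\tau . \tag{8}$$

For $\vartheta\ge a_n$ let $\tau_n(\vartheta)=\min\{\tau:T_n(\tau)\ge\vartheta\}$, and define $\bar\tau_n$ likewise. We have $\tau_n(T_n(\tau))=\tau$ wherever $\dot T_n(\tau)>0$. By (1) and a change of variables, the number of agents who enter link $n$ after $t$ and arrive by $\theta$ is at most
$$J_n:=\int_t^\infty(x_n+\kappa_n)\,\mathbf 1\{T_n\le\theta\}\,d\tau=\int_{[T_n(t),\,\theta]}h_n\big(\vartheta-\tau_n(\vartheta)\big)\,d\vartheta .$$
The last integral is zero if $T_n(t)>\theta$.

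Since $T_n\ge\bar T_n$, we have $\tau_n\le\bar\tau_n$. Since $h_n$ is non-increasing, both the domain and the integrand of the last integral are no larger than for $s=0$. Thus $J_n\le\bar J_n$. Finally, $\bar\kappa_n(\tau)>0$ only when $\bar T_n(\tau)=\tau+a_n$. Therefore
$$\sum_nJ_n\le\sum_n\bar J_n=\sum_n\int_t^\infty\bar f_n\,\mathbf 1\{\bar T_n\le\theta\}\,d\tau+K(t,\theta). \tag{9}$$

Adding (8) and (9) gives $A_s(\theta)\le\bar A(\theta)+G(t)+K(t,\theta)$. Minimize over $t$ and apply Lemma 4. ∎

**Remark.** Theorem 1 also holds if the non-compliant agents form finitely many classes, each choosing the fastest link from its own subset. This includes drivers with fixed routes. In Lemma 1 one uses one simplex per class, and (4) and (8) hold class by class. Nothing else changes.

### 5.3 Computational complexity

**Proposition 1.** *Let $f,g$ be piecewise constant with $p$ pieces. Then $s^*$ can be found by solving $O(pN)$ scalar autonomous differential equations and performing polynomially many arithmetic operations. For rational data and no capacity drop, it can be computed exactly in polynomial time.*

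*Proof.* By Lemma 3, the level passes through $O(N)$ regimes on each piece of the demand. So $\bar\kappa$ is piecewise constant with $O(pN)$ breakpoints.

For fixed $\theta$, the expression in (5) is piecewise linear in $t$. Its minimum is attained at $0$, at a breakpoint of $g$ or $\bar\kappa$, or at one of the points $(\theta-a_n)^+$. Each of these $O(pN)$ candidates gives a piecewise linear function of $\theta$ with polynomially many pieces. Their lower envelope is $D$, and (6) then gives $s^*$.

Without capacity drop, $\lambda$ is piecewise linear. Its value at the end of a piece is an affine function of its value at the start, with coefficients of polynomial size that are computed from the input alone. Hence all numbers have polynomial size. ∎

### 5.4 Constant demand

Assume here, as in [1], that the $a_n$ are distinct. Let $f$ and $g>0$ be constant. Suppose that static NCF is feasible. This means that there is a smallest index $k$ with $f\le h(a_k)$, and that $g\le h(a_k)-f+\sum_{n>k}c_n$.

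**Corollary 1.** *The route-only strategy that places $g$ in the spare capacity $\bar\kappa(t)$, fastest links first, maximizes $A_s(\theta)$ for all $\theta$ among all Stackelberg strategies. After a finite time, the non-compliant flow is at its best static Nash equilibrium and the strategy equals the static NCF strategy.*

*Proof.* For $\lambda<a_k$ we have $h(\lambda)\le\max_{j<k}h(a_j)<f$. By Lemma 3, the level rises to $a_k$ in finite time and stays there. Links $n<k$ then carry $h_n(a_k)$, and link $k$ is in free flow. This is the best equilibrium of [1].

Each $\bar\kappa_n$ is non-increasing in time, so the strategy is feasible. For the same reason, the free-flow latency $\alpha(t)$ of the slowest link it uses is non-decreasing. Given $\theta$, let $t^*=\inf\{t\ge0:t+\alpha(t)>\theta\}$. All compliant agents who appear before $t^*$ arrive by $\theta$. At any time $t>t^*$, a link with $t+a_n\le\theta$ has $a_n<\alpha(t)$ and is therefore filled. So at least $G(t^*)+K(t^*,\theta)\ge D(\theta)$ compliant agents arrive by $\theta$, and Theorem 1 applies. ∎

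### 5.5 A strategy that needs no forecast

Formula (6) depends on future demand. We now give a rule that observes only the current spare capacity and the number $B(t)=G(t)-\int_0^t\sum_ns_n$ of agents being held. Assume
$$a_n>0\qquad\text{and}\qquad \ell\,h_n(\ell)\ge a_nc_n\quad\text{for all }\ell\ge a_n. \tag{10}$$
The product $\ell\,h_n(\ell)$ is the number of vehicles on a congested link in steady state. So (10) holds for latencies derived from a fundamental diagram, where congested densities exceed the critical density.

Let $\nu_0=0$ and $\nu_n=\sum_{m\le n}a_mc_m$. The rule opens link $n$ to compliant agents as $B$ rises from $\nu_{n-1}$ to $\nu_n$:
$$s_n(t)=\bar\kappa_n(t)\,\gamma_n(B(t)),\qquad \gamma_n(B)=\min\Big\{1,\frac{(B-\nu_{n-1})^+}{a_nc_n}\Big\}. \tag{11}$$
The equation $\dot B=g-\sum_ns_n$ is Lipschitz in $B$ and preserves $B\ge0$, so (11) defines a strategy.

**Theorem 2.** *Under (10), for every bounded demand of bounded support, the rule (11) satisfies $C(s)\le3\,C(s^*)$.*

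*Proof.* Let $\bar C$ be the cost of the non-compliant flow alone. A strategy with $s\le\bar\kappa$ changes no latency, so
$$C(s)=\bar C+\int B\,dt+\int\sum_na_ns_n\,dt . \tag{12}$$
Note that $\sum_na_nc_n\gamma_n(B)=\min(B,\nu_N)$. Thus (11) gives $\sum_na_ns_n\le B$. Since $\bar C\le C(s^*)$, it suffices to prove $\int B\le C(s^*)$.

Let $B^*$ be the number held under $s^*$, and let $E=B-B^*$. If $E>\nu_N$, then $s=\bar\kappa\ge s^*$ and $\dot E\le0$. So $E\le\nu_N$ always. Let $\Psi$ be the continuous function that vanishes on $(-\infty,0]$ and has slope $a_k$ on $(\nu_{k-1},\nu_k]$. For almost every time with $E\in(\nu_{k-1},\nu_k]$,
$$\frac{d}{dt}\Psi(E)=a_k\sum_n(s_n^*-s_n)\le a_k\sum_n\big(s_n^*-\bar\kappa_n\gamma_n(E)\big)\le\sum_na_n\big(s_n^*-\bar\kappa_n\gamma_n(E)\big).$$
The first inequality uses $B\ge E$. The second holds because the summand is nonpositive for $n<k$ and nonnegative for $n>k$. Since $\sum_na_nc_n\gamma_n(E)=E$, we obtain
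$$E+\frac{d}{dt}\Psi(E)\le\sum_na_ns_n^*+\sum_na_n(c_n-\bar\kappa_n).$$
This also holds almost everywhere on $\{E\le0\}$.

By (10), $a_n(c_n-\bar\kappa_n)\le\bar\ell_n\bar u_n$. By (3), the last sum therefore has integral at most $\bar C$. Integrating, and using $\Psi\ge0$ and (12) for $s^*$, gives $\int B\le C(s^*)$. ∎

## 6 Efficiency of route-only strategies

We now forbid holding. Let $C_{\rm SO}$ be the social optimum, defined as the optimal cost when all agents are compliant and holding is allowed. It is a lower bound on the cost of every strategy.

**Theorem 3.** *Suppose that no link has a capacity drop, that demand is piecewise constant with bounded support, and that the compliant fraction is $\beta\in(0,1)$. Then there is a route-only strategy $s$ with*
$$C(s)\le C_{\rm SO}/\beta .$$
*For rational data it can be computed in polynomial time.*

The proof has two steps. We first pretend that everyone, selfish or not, is released at the socially optimal rate, and we bound the cost of filling spare capacity in that instance. We then show that the pretended waiting can be removed without delaying anyone.

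### 6.1 Demand below total capacity

Let $c=\sum_nc_n$. For $y\in[0,c]$, let $\Phi(y)$ be the static social optimum for demand $y$:
$$\Phi(y)=\min\Big\{\sum_na_nu_n:\ 0\le u_n\le c_n,\ \sum_nu_n=y\Big\}=a_1y+\sum_{n\ge2}(a_n-a_{n-1})\Big(y-\sum_{m<n}c_m\Big)^+ .$$

**Lemma 5.** *In the setting of Theorem 3, suppose that the total demand is $y(t)\le c$. Placing $\beta y$ in the spare capacity, fastest links first, is a route-only strategy of cost at most $\frac1\beta\int\Phi(y)\,dt$.*

*Proof.* Consider the non-compliant flow $f=(1-\beta)y$ alone, with level $\lambda$. Put $u=\sum_n\bar u_n$ and $z=\sum_nc_n(\lambda-a_n)^+$, so that $\dot z=f-u$.

We have $\bar u_n=c_n$ if $a_n<\lambda$, and $\bar u_n=0$ if $a_n>\lambda$. So $(\bar u_n)$ minimizes $\sum_n(a_n-\lambda)u_n$ subject to $0\le u_n\le c_n$. It follows that $\sum_na_n\bar u_n=\Phi(u)$, and that
$$z=\lambda u-\Phi(u),\qquad \Phi(y')\ge\Phi(u)+\lambda(y'-u)\quad\text{for } y'\in[0,c]. \tag{13}$$

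Next we show that for every $\omega\in[0,c]$,
$$\int(u-\omega)^+dt\le\int(f-\omega)^+dt. \tag{14}$$
Choose $j$ with $h^-(a_j)\le\omega\le h(a_j)$. Then $u\ge\omega$ when $\lambda>a_j$, and $u\le\omega$ when $\lambda<a_j$. When $\lambda=a_j$, we have $u=f$ almost everywhere. The level returns to $a_j$ at the end of each excursion above it, so $\int_{\{\lambda>a_j\}}(f-u)\,dt=0$. Hence the left side of (14) equals
$$\int_{\{\lambda>a_j\}}(f-\omega)\,dt+\int_{\{\lambda=a_j\}}(f-\omega)^+dt,$$
which proves (14).

Put $\hat y=u/(1-\beta)$. Taking $\omega=(1-\beta)c$ in (14) gives $\hat y\le c$. The function $\Phi$ is a nonnegative combination of functions $(\,\cdot-\omega)^+$, so (14) also gives
$$\int\Phi(\hat y)\,dt\le\int\Phi(y)\,dt. \tag{15}$$

Now $u+\beta y=(1-\beta)\hat y+\beta y\le c$, so the compliant flow fits in the spare capacity. The combined rates $\bar u_n+s_n$ fill the links fastest first. By (3), the cost is
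$$\int\big(z+\Phi(u+\beta y)\big)\,dt .$$
By convexity and (15), the second term contributes at most $\int\Phi(y)$. By (13),
$$\Phi(\hat y)\ge\lambda(\hat y-u)=\frac\beta{1-\beta}\lambda u\ge\frac\beta{1-\beta}z .$$
So the first term contributes at most $\frac{1-\beta}\beta\int\Phi(y)$. ∎

### 6.2 Earlier departures give earlier arrivals

The *rank* of an agent is the volume of demand that appeared before it.

**Lemma 6.** *Suppose that no link has a capacity drop. Let $r$ and $y$ be piecewise constant demands with compliant fraction $\beta$ and the same finite total, and suppose that their integrals satisfy $R\ge Y$. Write a route-only strategy for $y$ as $\tilde s_n(t)=y(t)\,\xi_n(Y(t))$. Then the route-only strategy $s_n(t)=r(t)\,\xi_n(R(t))$ for $r$ satisfies $A_s\ge A_{\tilde s}$.*

*Proof.* The agents of rank $v>0$ appear at time $\rho(v)=\min\{t:R(t)\ge v\}$ in the instance $r$, and at the corresponding time $\tilde\rho(v)\ge\rho(v)$ in the instance $y$. Both functions are piecewise linear with finitely many jumps. Let $\Theta_n(v)=T_n(\rho(v))$ and $\tilde\Theta_n(v)=\tilde T_n(\tilde\rho(v))$, and put
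$$W(v)=\sum_nc_n\big(\Theta_n(v)-\tilde\Theta_n(v)\big)^+ .$$
Initially $W(0+)=0$.

Between jumps, (1) gives
$$c_n\Theta_n'=\xi_n+\frac{f_n}{r}+\frac{\kappa_n}{r},$$
with the last two terms evaluated at time $\rho(v)$. The shares $f_n/r$ sum to $1-\beta$ and are supported on the minimizers of $\Theta(v)$. The same statements hold in the instance $y$.

Let $S=\{n:\Theta_n>\tilde\Theta_n\}$. For $n\in S$ we have $\Theta_n>\tilde\rho+a_n\ge\rho+a_n$, so $\kappa_n=0$. The proof of (4), applied to $\Theta$ and $\tilde\Theta$, shows that the non-compliant share of $S$ is no larger in the instance $r$. The terms $\xi_n$ cancel, so $W'\le0$.

A jump corresponds to a period without inflow. Hence
$$\Theta_n(v+)=\max\{\Theta_n(v),\ \rho(v+)+a_n\},$$
and likewise for $\tilde\Theta_n$. Since $\rho\le\tilde\rho$, this cannot increase $W$. Thus $\Theta\le\tilde\Theta$ for all ranks.

Compliant agents of a given rank use the same links in both instances, and non-compliant agents arrive at the smallest of the exit times. So no agent arrives later in the instance $r$. ∎

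*Proof of Theorem 3.* Apply Theorem 1 with non-compliant demand $0$ and compliant demand $r$. This gives socially optimal inflows $\sigma_n\le c_n$, which are piecewise constant with bounded support. Let $y=\sum_n\sigma_n$. Then $y\le c$ and $Y\le R$, the two totals agree, and
$$C_{\rm SO}=\int(R-Y)+\int\sum_na_n\sigma_n\ \ge\ \int(R-Y)+\int\Phi(y).$$
Take $\tilde s$ from Lemma 5 and $s$ from Lemma 6. Then
$$C(s)\le\int(R-Y)+\int(Y-A_{\tilde s})\le\int(R-Y)+\frac1\beta\int\Phi(y)\le\frac{C_{\rm SO}}\beta .$$
The construction uses Proposition 1, one further computation of spare capacity, and a composition of piecewise linear maps. It therefore takes polynomial time. ∎

## 7 Computational complexity of route-only strategies

By Theorem 3, without capacity drop the number $C_{\rm SO}/\beta$ approximates the optimal route-only cost within a factor $1/\beta$. We show that this factor cannot be improved.

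**Theorem 4.** *Fix a rational $\beta\in(0,1)$. Consider instances with rational data in binary, compliant fraction $\beta$, and piecewise constant demand with six pieces. It is NP-hard to approximate the optimal route-only cost*

*(a) within any constant less than $1/\beta$, when no link has a capacity drop;*

*(b) within any constant, when one link has a piecewise linear discharge function and the others have no capacity drop.*

We reduce from Subset Sum. The input consists of positive integers $w_1,\dots,w_m$ and a target $q\le\sum_iw_i$.

Intuitively, a period of overload forces the coordinator to store a volume $q$ in queues, which selfish agents then avoid. If the links used for storage have total capacity above $q$, the selfish latency rises. If they have total capacity below $q$, one of the queues lasts too long. Either error leaves a small residual queue, and a long final period keeps that queue from dissipating.

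### 7.1 The instance

Define
$$\Gamma=\frac{q+1}{\beta(1-\beta)},\qquad M=\Gamma+\sum_iw_i,\qquad \varphi=\frac{2M}{1-\beta},\qquad P=\frac{\varphi}{\beta(1-\beta)},$$
$$f^\circ=M+P-q,\qquad g^\circ=\frac{\beta f^\circ}{1-\beta},\qquad r^\circ=f^\circ+g^\circ,\qquad d=\frac q{g^\circ-q},$$
$$\varepsilon=\frac1{2(M+P)},\qquad\eta=\frac\varepsilon{4r^\circ},\qquad\delta=\frac{\varepsilon\eta}\varphi .$$
Since $g^\circ\ge\varphi\ge2q$, we have $\eta\le 1/r^\circ\le d\le1$.

The network has three kinds of links.

- *Item links.* Item $i$ has free-flow latency $3$ and capacity $w_i$.
- *A bypass.* It has free-flow latency $4$ and capacity $P$.
- *Fast links.* In case (a) there are two, with (free-flow latency, capacity) equal to $(0,(1-\beta)\Gamma)$ and $(\delta,\beta\Gamma)$. In case (b) there is one, with free-flow latency $0$. Its discharge function falls linearly from $\Gamma/(1-\beta)$ at $0$ to $\Gamma$ at $\delta$, and is constant afterwards.

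At latencies of at least $\delta$, every link has a constant discharge rate. In this section $c_n$ denotes that rate. The fast links have total rate $\Gamma$, and every link other than an item has $c_n\ge q+1$.

Let $t_1=2-\Gamma/\varphi$ and $t_2=2+M/\varphi$. We shift time so that the network is empty at time $-d-4$. The non-compliant demand is as follows, and $g=\beta f/(1-\beta)$ throughout.

| Phase | Interval | $f$ |
|---|---|---|
| I | $[-d-4,\,-d]$ | $\varphi$ |
| II | $[-d,\,0]$ | $f^\circ$ |
| III | $[0,\,t_1]$ | $0$ |
| IV | $[t_1,\,t_2]$ | $\varphi$ |
| V | $[t_2,\,6]$ | $0$ |
| VI | $[6,\,6+L]$ | $(1-\beta)\Gamma$ in (a), $\ \Gamma$ in (b) |

Lemma 3 gives the level of the non-compliant flow alone. Below $4$ we have $h\le\varphi/2$, so in phase I the level rises with slope at least $1$ until it reaches $4$. It stays at $4$ through phase II, and it equals $4-t$ in phase III.

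Let $\lambda^*(t)$, for $t\ge t_1$, be the continuation of this level under the constant demand $\varphi$. Its slope is $\varphi/\Gamma-1$ below $3$, and $\varphi/M-1$ between $3$ and $4$. Both slopes lie in $[1,\varphi]$, and
$$\lambda^*(2)=3,\qquad\lambda^*(t_2)=4-M/\varphi=6-t_2 .$$
By Lemma 2, under every strategy $\mu\ge4$ in phase II and $\mu\ge\lambda^*$ in phase IV. In particular, all latencies exceed $\delta$ in phases II to IV.

### 7.2 Clearing the network solves Subset Sum

**Lemma 7.** *If some set $S^*$ of items has total capacity $q$, then some route-only strategy keeps all latencies at most $5$ until time $6$, and has $\ell_n(6)=a_n$ for all $n$.*

*Proof.* In phases I and IV, send the compliant flow to the bypass. It fits in the spare capacity, because the total demand $\varphi/(1-\beta)$ is at most $P$. At time $-d$, all latencies are therefore $4$.

In phase II, divide $g^\circ$ among the links of $S^*$ in proportion to their capacities. Their latencies rise with slope $g^\circ/q-1=1/d$ and reach $5$ at time $0$. The non-compliant flow $M+P-q$ exactly fills the other links, whose latencies stay at $4$.

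After time $0$, the links of $S^*$ have latency $5-t$ and receive no flow until time $2$, when their latency reaches $3$. From then on all latencies equal those of the non-compliant flow alone. That level is $6-t_2$ at time $t_2$, and it falls to $0$ at time $6$. ∎

**Lemma 8.** *If no set of items has total capacity $q$, then every route-only strategy has $\mu(6)\ge\delta$.*

*Proof.* Since $t+\mu(t)$ is non-decreasing, it suffices to show that $t_2+\mu(t_2)\ge6+\delta$. Let $S=\{n:\ell_n(0)>4+\varepsilon\}$, and let $c(S)$ be its total discharge rate. Items have integer capacities and the other links have $c_n\ge q+1$. So either $c(S)\le q-1$ or $c(S)\ge q+1$.

**Case 1: $c(S)\le q-1$.** Then $S$ contains only items. In phase II, the total inflow exceeds the total discharge rate $M+P$ by $g^\circ-q$. Hence
$$\sum_nc_n(\ell_n(0)-4)\ge d\,(g^\circ-q)=q .$$
Links outside $S$ contribute at most $\frac12$ to this sum, and $(q-1)(1+\frac1{2q})<q-\frac12$. So some item $j$ has $\ell_j(0)\ge5+\frac1{2q}$.

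Write $t_2+\mu(t_2)=6+e$, where $e\ge0$. A volume $M$ of non-compliant agents enters during $[2,t_2]$, and all of them arrive by time $6+e$. By (1), link $n$ carries at most $c_n(6+e-T_n(2))^+$ of them. We have $T_n(2)\ge2+\lambda^*(2)=5$ for every link, $T_j(2)\ge T_j(0)\ge5+\frac1{2q}$, and $T_n(2)\ge6$ for the bypass. Therefore
$$M\le M(1+e)-\frac1{2q}+Pe ,$$
which gives $e\ge\varepsilon/q\ge\delta$.

**Case 2: $c(S)\ge q+1$.** We first show that
$$\mu(0)\ge4+\varepsilon\eta. \tag{16}$$
This is clear if $\mu(0)\ge4+\varepsilon/2$, so assume otherwise.

In phase II we have $-1\le\dot\ell_n\le r^\circ$, since $c_n\ge1$. On $[-\eta,0]$, the links of $S$ therefore have latency above $4+\frac34\varepsilon$, while $\mu\le\mu(0)+\eta<4+\frac34\varepsilon$. So on this interval the non-compliant agents use only links outside $S$. These have total discharge rate at most $f^\circ-1$.

Almost everywhere, a link with $\ell_n=\mu$ has $\dot\ell_n=\dot\mu$. Summing (1) over these links gives $f^\circ\le(1+\dot\mu)(f^\circ-1)$. Hence $\dot\mu\ge1/(f^\circ-1)\ge\varepsilon$ on $[-\eta,0]$. Since $\mu(-\eta)\ge4$, this proves (16).

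From (16) and $\dot\mu\ge-1$,
$$\mu(t_1)\ge4-t_1+\varepsilon\eta=\lambda^*(t_1)+\varphi\delta\ge\lambda^*(t_1+\delta).$$
Apply Lemma 2 in phase IV, comparing with the equilibrium whose level is $\lambda^*(t+\delta)$. Since $\delta\le M/\varphi$, we obtain
$$\mu(t_2)\ge\lambda^*(t_2+\delta)\ge6-t_2+\delta .$$
This is the required bound. ∎

*Proof of Theorem 4.* Let $V$ be the total demand in phase VI. Let $C_0$ be five times the total demand in the earlier phases. Note that $C_0$ does not depend on $L$.

Suppose that the Subset Sum instance has a solution, and follow Lemma 7 until time $6$. In case (a), the non-compliant flow then exactly fills the first fast link, and we send the compliant flow to the second. The total cost is at most $C_0+\beta\delta V$. In case (b), the whole demand fits on the fast link at latency $0$, and the total cost is at most $C_0$.

Suppose that there is no solution. By Lemma 3, the level $\delta$ is stationary for the non-compliant flow alone in phase VI, in both cases. By Lemmas 8 and 2, every latency is at least $\delta$ throughout that phase. So every route-only strategy costs at least $\delta V$.

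As $L$ grows, the ratio of the two bounds tends to $1/\beta$ in case (a) and to infinity in case (b). Any fixed smaller ratio is exceeded for a value of $L$ with polynomially many bits. All other numbers in the instance also have polynomial size. ∎
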